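# Sharp Stability Bounds for the Discretized Diffusion Sampler Without Assumptions on the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained on the marginals of the forward process, but it is run along a discretized chain with different marginals. We ask how far a score error $\epsilon$ can move the output of DDPM from that of the same sampler with exact scores, in the worst case over all data distributions on $\mathbb R^d$. With $\tilde{\mathcal O}(d\log^2(1/\epsilon)+\log^3(1/\epsilon))$ steps, the total variation distance is $\Theta(\epsilon)$. On a grid with step $h$ in log noise variance, the behavior changes at $\log(1/\epsilon)\approx1/h$. In a wide range past this threshold the distance is

$$\exp\Big(-(1+o(1))\frac{\log^2(h\log(1/\epsilon))}{2h}\Big),$$

which exceeds every power of $\epsilon$. On any fixed grid it becomes a power again as $\epsilon\to0$. We find the exact exponent, which does not depend on the number of steps. The main tool is a pointwise bound on the density of DDPM that holds for every data distribution.

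## 1 Introduction

Diffusion models generate samples by reversing a noising process with an estimated score function (Ho et al., 2020). Their theory seeks to separate the error due to training from the error due to discretization.

Gaur et al. (2026) make this separation directly in their sample complexity analysis. They introduce the law $p^{dis}$ of the discretized sampler with exact scores and the law $\tilde p$ of the same sampler with learned scores. The proof of their Theorem 1 then uses

$$\mathrm{TV}(p^{dis},\tilde p)\le\frac12\Big(\sum_k|t_{k+1}-t_k|\;\mathbb E_{x\sim p_{t_k}}\|\hat s_{t_k}(x)-\nabla\log p_{t_k}(x)\|^2\Big)^{1/2}.\tag{1}$$

The right side is the training loss, an expectation under the forward marginals. The lemma invoked for (1) gives an expectation along the discretized chain. The two can differ greatly if that chain visits regions where training data almost never fall. This leads to the following question.

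> *How well does the training loss control the effect of training on the sampler that is actually run?*

Write $\omega(\epsilon)$ for the worst value of $\mathrm{TV}(p^{dis},\tilde p)$ when the loss is at most $\epsilon^2$. Existing convergence theorems bound this distance by comparing both samplers with the target. That adds a discretization error which does not vanish with $\epsilon$, so a bound of order $\epsilon$ takes about $d/\epsilon$ steps. Table 1 compares such bounds with ours.

| Reference | Regime | Distance between the samplers |
|---|---|---|
| Benton et al. (2024), with the triangle inequality | $K$ steps | $\mathcal O(\epsilon)+\tilde{\mathcal O}(\sqrt{d/K})$ |
| Li & Yan (2025), with the triangle inequality | $K$ steps | $\tilde{\mathcal O}(\epsilon+d/K)$ |
| **Theorem 1(a)** | $K=\tilde\Omega(d\ell^2+\ell^3)$ | $\Theta(\epsilon)$ |
| **Theorem 1(b)** | $h\ell\to\infty$, as in (6) | $\exp(-(1+o(1))\log^2(h\ell)/2h)$ |
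| **Theorem 2(a)** | any fixed grid, $\epsilon\to0$ | $\epsilon^{\min\{1,\,2t_{K-1}/t_0\}+o(1)}$ |

*Table 1: Here $\ell=\log(1/\epsilon)$, and $t_0$ and $t_{K-1}$ are the largest and smallest noise variances at which a score is used. The first two rows use those papers' own schedules and moment conditions.*

Our contributions are the following.

- **The stability modulus.** Inequality (1) holds up to a constant once the number of steps is nearly linear in $d$ and polylogarithmic in $1/\epsilon$. It is false in general, and we find the sharp leading constant in the exponent of its replacement.
- **Arbitrary schedules.** We compute the Hölder exponent of $\omega$ for every grid. We also show that changing the schedule does not remove the need for order $\log(1/\epsilon)$ steps.
- **Rare events.** Past the threshold, we determine how much exact-score DDPM can inflate the probability of a rare event. To leading order, no data distribution is worse than two points.

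The failure of (1) does not affect end-to-end bounds, which can be proved by comparing the learned sampler directly with the continuous process. At the parameters of Gaur et al., namely $K\asymp\epsilon^{-2}$ with $d$ fixed and $\epsilon$ small, Theorem 1(a) proves (1) up to a constant on the geometric grid.

**Related Works:** Bounds on the distance from DDPM to its target include Chen et al. (2023), Benton et al. (2024), Li & Yan (2025), Jiao et al. (2025) and Wainwright (2026). Lee et al. (2022) and Liu et al. (2026) use $\chi^2$ or Rényi divergences under regularity assumptions. Li et al. (2023) track density ratios through Jacobians on typical sets. Our question requires control at atypical points as well.

Giapitzakis et al. (2026) and Khelifa et al. (2026) refine the Girsanov analysis of score error. Zhou (2026) shows that a small training loss does not prevent the moments of the discretized sampler from diverging. That is the closest negative result, but its mechanism is different: it uses very large denoiser values and is cured by clipping. Our example uses a one-neuron denoiser with values in the convex hull of the data.

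Mass placed between modes is studied by Aithal et al. (2024), Ashiq et al. (2026) and in arXiv:2612.43481. Our lower bounds combine two known ideas. Lipschitz images of a Gaussian must put mass between modes (Salmona et al., 2022), and the score loss is nearly blind to mixture weights (Wenliang & Kanagawa, 2020). The main new work is the matching upper bound for all distributions.

## 2 Preliminaries and Problem Formulation

Let $\mu$ be any probability measure on $\mathbb R^d$, and let $\varphi_t$ be the density of $\mathcal N(0,tI)$. We index noise by its variance. An Ornstein–Uhlenbeck state at time $s$, multiplied by $e^s$, has density $\mu*\varphi_t$ with $t=e^{2s}-1$.

For a grid $t_0>\dots>t_K>0$, put

$$\gamma_k=1/t_k,\qquad\rho_k=t_{k+1}/t_k,\qquad\delta_k=t_k-t_{k+1},\qquad\Delta_k=\gamma_{k+1}-\gamma_k.$$

Define the energy $U_k\ge0$ by

$$p_k:=\mu*\varphi_{t_k}=(2\pi t_k)^{-d/2}e^{-U_k}.$$

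The posterior $\pi_{k,x}(dy)=e^{U_k(x)-\|x-y\|^2/2t_k}\mu(dy)$ has all moments. Denote its mean by $m_k(x)$, its covariance by $\Sigma_k(x)$, and put $c_k=\operatorname{tr}\Sigma_k$. The score is $s_k(x)=(m_k(x)-x)/t_k$, and $\nabla m_k=\Sigma_k/t_k$.

The DDPM sampler with measurable score estimates $\hat s_k=s_k+\eta_k$ is

$$x_{k+1}=x_k+\delta_k\hat s_k(x_k)+\sqrt{v_k}\,Z_k,\qquad v_k=\lambda_k\rho_k\delta_k,\qquad x_0\sim p_0,\tag{2}$$

where the $Z_k$ are independent standard Gaussians. With exact scores, the mean of a step is $T_k(x)=\rho_kx+(1-\rho_k)m_k(x)$. In the stochastic localization coordinates $\xi_k=\gamma_kx_k$ (see Montanari, 2023), the exact-score chain reads

$$\xi_{k+1}=\xi_k+\Delta_km_k(x_k)+\sqrt{\lambda_k\Delta_k}\,Z_k.\tag{3}$$

The true reverse chain is $X_k=\xi(\gamma_k)/\gamma_k$, where $\xi(\gamma)=\gamma Y+W_\gamma$, $Y\sim\mu$, and $W$ is an independent Brownian motion. It is Markov, and the law of $Y$ given $X_0,\dots,X_k$ is $\pi_{k,X_k}$.

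**Problem formulation:** We use three laws on paths.

- $P$ is the true reverse chain, with marginals $p_k$.
- $Q$ is the chain (2) with exact scores, with marginals $q_k$.
- $\tilde Q$ is the chain (2) with estimated scores, with marginals $\tilde q_k$.

Thus $q_K$ and $\tilde q_K$ are the laws $p^{dis}$ and $\tilde p$ of (1). The training loss is $\mathcal L=\sum_{k<K}\delta_k\mathbb E_{p_k}\|\eta_k\|^2$. When all $\rho_k\ge1/2$, the Ornstein–Uhlenbeck sum in (1) lies between $\mathcal L/2$ and $\mathcal L$.

**Objective.** For a given sampler and dimension, determine

$$\omega(\epsilon)=\sup\{\mathrm{TV}(q_K,\tilde q_K):\ \mu\text{ arbitrary},\ \mathcal L\le\epsilon^2\}.\tag{4}$$

Throughout, $\ell=\log(1/\epsilon)\ge2$. The unsubscripted letter $c$ denotes a positive absolute constant, and $C_\theta$ depends only on $\theta$.

## 3 Stability of the Discretized Sampler

Both of our assumptions concern the sampler.

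**Assumption 1 (Noise variance).** $1\le\lambda_k\le\min\{2,1/\rho_k\}$ for all $k$.

The value $\lambda_k=1$ gives the posterior variance $\tilde\beta$ of Ho et al. (2020). The variance $\beta$ in Algorithm 1 of Gaur et al. gives $\lambda_k=\rho_k^{-1}(1+t_{k+1})/(1+t_k)$, which is covered whenever $\rho_k\ge1/2$.

**Assumption 2 (Geometric grid).** $t_k=t_0e^{-kh}$, where $0<h\le1/2$ and $L:=Kh\ge1$.

This grid is uniform in the logarithm of the signal-to-noise ratio.

**Theorem 1 (Stability Modulus).** *Let Assumptions 1 and 2 hold.*

*(a) We have $\omega(\epsilon)\ge c\epsilon$. If $\alpha\ge2$ and*

$$\alpha^2h\,(\ell+dL+\log K)\le c,\tag{5}$$

*then $\omega(\epsilon)\le6\epsilon^{1-2/\alpha}$. In particular, $\omega(\epsilon)\le45\epsilon$ if (5) holds with $\alpha=\ell$.*

*(b) Along any sequence of parameters satisfying*

$$h\ell\to\infty,\qquad\ell\le e^L,\qquad hdL=o(\log^2(h\ell)),\tag{6}$$

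*we have*

$$\log\frac1{\omega(\epsilon)}=(1+o(1))\frac{\log^2(h\ell)}{2h}.$$

To see the transition, suppose that $\epsilon\to0$, $\ell\le e^L$ and $h(dL+\log K)\to0$. The last condition is essentially the usual one for convergence of DDPM. Then $\omega(\epsilon)=\epsilon^{1+o(1)}$ if $h\ell\to0$, while $\omega(\epsilon)=\epsilon^{o(1)}$ if $h\ell\to\infty$. Part (b) also allows $h$ and $d$ to stay fixed.

**Theorem 2 (Arbitrary Grids).** *Let Assumption 1 hold.*

*(a) For every fixed sampler and dimension,*

$$\lim_{\epsilon\to0}\frac{\log\omega(\epsilon)}{\log\epsilon}=\min\Big\{1,\frac{2t_{K-1}}{t_0}\Big\}.$$

*(b) If $\epsilon$ is below an absolute constant, all $\rho_k\ge1/2$, and $t_0\ge\ell t_K$, then*

$$\omega(\epsilon)\ge\frac cK\Big(1+\frac{5\ell}K\Big)^{-K}.$$

By (a), no constant makes (1) valid for all data once $t_{K-1}<t_0/2$. By (b), every such schedule with $K=o(\ell)$ has $\omega(\epsilon)=\epsilon^{o(1)}$.

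Theorem 1(b) rests on a statement about the exact-score sampler alone.

**Theorem 3 (Rare Events).** *Let Assumptions 1 and 2 hold, and let $0<\theta\le1/3$. For every $\mu$, every $k\le K$, every Borel set $E$ and every $u\ge1/h$,*

$$q_k(E)\le e^{A}\Big[e^up_k(E)+\exp\Big(-(1-3\theta)\frac{\log^2(hu)}{2h}\Big)\Big],\tag{7}$$

*where $A=C_\theta\big(1/h+dL+d\log(1/h)+hd^2\big)$. Under (6),*

$$\sup\{q_K(E):\ \mu\text{ arbitrary},\ p_K(E)\le\epsilon\}=\exp\Big(-(1+o(1))\frac{\log^2(h\ell)}{2h}\Big).$$

The proofs use five lemmas. Assumption 1 is in force in all of them, and their full proofs are in Appendix A.

**Lemma 1 (Perturbation Bound).** *Suppose all $\rho_k\ge1/2$. For Borel sets $G_k$, let $S=\sum_{k<K}\delta_k\|\eta_k(x_k)\|^2\mathbf 1_{G_k}(x_k)$. Then*

$$\mathrm{TV}(q_K,\tilde q_K)\le\sum_{k<K}q_k(G_k^c)+3\sqrt{\mathbb E_Q\min(S,1)}.$$

**Lemma 2 (Change of Measure on Fine Grids).** *Under Assumption 2 and (5), with $\alpha\ge2$, every event $\mathcal E$ of paths satisfies*

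$$Q(\mathcal E)\le2\,(P(\mathcal E)+\epsilon^2)^{1-2/\alpha}.$$

The next lemma is the central one. For $0<h\le1$, define

$$\Phi_h(u)=\sum_{j\ge0}\log\big(1+(1-e^{-h})e^{-jh}u\big).$$

By Lemma 6 in Appendix B, $\Phi_h(u)\sim\log^2(hu)/2h$ as $hu\to\infty$.

**Lemma 3 (Density Envelope).** *For every $\mu$, $k$ and $x$,*

$$q_k(x)\le(t_0/t_k)^{d/2}(2\pi t_k)^{-d/2}\exp\big(-(t_k/t_0)\,U_k(x)\big).\tag{8}$$

*If all $\rho_j\ge e^{-h}$ for some $h\le1$, then for every $\theta\in(0,1)$,*

$$q_k(x)\le e^{C_\theta/h}(t_0/t_k)^{d/2}(2\pi t_k)^{-d/2}\exp\big(-(1-\theta)\Phi_h(2U_k(x))\big).\tag{9}$$

**Proof Outline.** Put $b=\Delta_kc_k/2$. Apart from the effect of the noise, a step raises the energy by at most $b$, and $b\le(e^h-1)U_k$. The same step expands volume by a factor of at least $1+2b$, beyond a fixed rescaling. So the target density can fall by $e^{-b}$ while the sampler's density falls only by $1/(1+2b)$. By concavity, the cheapest way to reach high energy takes the largest allowed $b$ at every step, and $\Phi_h$ is the total cost. Hölder's and Jensen's inequalities show that the injected noise offers no cheaper route to leading order.

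For heavy-tailed data these envelopes need not be integrable. We deal with this by conditioning on a still noisier observation.

**Lemma 4 (Localization).** *Fix $k$ and $0<g\le\gamma_0/2$. Consider the grid $t_j'=1/(\gamma_j-g)$ with the same $\lambda_j$, which also satisfies Assumption 1. Suppose that on this grid every data distribution satisfies $q_k\le B(2\pi t_k')^{-d/2}e^{-F(U_k)}$, with $F$ nondecreasing. Then on the original grid, for all $\mu$, $E$ and $u\ge1$,*

$$q_k(E)\le B\,p_k(E)\sup_{0\le s\le u}e^{s-F(s)}+eB\sum_{j\ge0}\Big(\frac{6e^{j+1}u\gamma_k}{g}\Big)^{d/2}e^{-F(e^ju)}.\tag{10}$$

**Lemma 5 (Lower Bounds).**

*(i) $\omega(\epsilon)\ge c\epsilon\sqrt{1-t_K/t_0}$.*

*(ii) Let $\mu$ be uniform on $\{\pm R\mathbf e_1\}$. Then $q_k\ge w_k\varphi_{\tau_k}$ pointwise, where $\tau_k\le2t_k$ and*

$$w_k=e^{-R^2/2t_0}\prod_{i<k}(1+R^2\Delta_i)^{-1}.$$

*(iii) If $j<K$ and $r=R^2/t_j\ge9$, then*

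$$\omega(\epsilon_r)\ge t_K\Delta_jw_j/32,\qquad\text{where }\ \epsilon_r^2=4re^{3\sqrt r-r/2}.$$

Part (ii) says that the sampler contains a spurious Gaussian component midway between the two points. On a geometric grid, $t_k\Delta_{k-1-i}=(1-e^{-h})e^{-ih}$, so

$$w_k\ge\exp\big(-R^2/2t_0-\Phi_h(R^2/t_k)\big).\tag{11}$$

**Proof of Theorem 3.** Take $g=\theta\gamma_0$ in Lemma 4. For $\gamma\ge\gamma_0$ we have $d\log(\gamma-g)/d\log\gamma\le1/(1-\theta)$. Hence the primed grid has logarithmic steps at most $h'=h/(1-\theta)\le1$, and $t_0'/t_k'\le e^{2L}$.

By (9), we may take $B=e^{C_\theta/h+dL}$ and $F(w)=(1-\theta)\Phi_{h'}(2w)\ge0$. Lemma 6 gives $F(w)\ge(1-2\theta)\log^2(hw)/2h$ for $w\ge1/h$.

Put $a_j=\log(hu)+j\ge j$. The $j$th summand in (10) is at most

$$\Big(\frac{6e^{L+1}}{\theta h}\Big)^{d/2}\exp\Big(\frac{da_j}2-(1-2\theta)\frac{a_j^2}{2h}\Big).$$

Since $(d/2+1)a_j\le2da_j\le\theta a_j^2/2h+2hd^2/\theta$, the exponential is at most

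$$\exp\big(2hd^2/\theta-j-(1-3\theta)a_0^2/2h\big).$$

Summing over $j$ proves (7).

Now assume (6) and write $N=\log^2(h\ell)/2h$. Both $1/h$ and $dL$ are $o(N)$. Eventually $\log(1/h)\le\log\ell\le L$, so $d\log(1/h)$ and $\log K$ are also $o(N)$. Since $L\ge\log(h\ell)$, we have $hd=o(\log(h\ell))$ and hence $hd^2=o(N)$. For fixed $\theta$, therefore,

$$A+\log K=o(N),\qquad N=o(\ell).\tag{12}$$

If $p_K(E)\le\epsilon$, then (7) with $u=\ell/2$ gives $q_K(E)\le e^{-(1-3\theta-o(1))N}$. Since $\theta$ is arbitrary, this is the upper bound.

For the lower bound, use two points with $R^2=8\ell t_K$, and let $E=\{|\langle x,\mathbf e_1\rangle|\le R/2\}$. Then $p_K(E)\le e^{-R^2/8t_K}=\epsilon$. Lemma 5(ii), (11) and Lemma 6 give $q_K(E)\ge c\,e^{-\Phi_h(8\ell)}=e^{-(1+o(1))N}$. ∎

**Proof of Theorem 1.** (a) The lower bound is Lemma 5(i). For the upper bound, take $G_k=\mathbb R^d$ in Lemma 1, so that $\mathbb E_PS\le\epsilon^2$. Lemma 2 and Jensen's inequality give

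$$\mathbb E_Q\min(S,1)\le2\int_0^1\big(P(S>y)+\epsilon^2\big)^{1-2/\alpha}dy\le2(2\epsilon^2)^{1-2/\alpha}\le4\epsilon^{2-4/\alpha}.$$

Lemma 1 now gives the claim.

(b) Let $G_k=\{q_k\le2e^{A+\ell}p_k\}$. Apply (7) to $E=G_k^c$ with $u=\ell$. The first term on the right is at most $q_k(G_k^c)/2$, so $q_k(G_k^c)\le2e^{A-(1-3\theta)N}$. Also $\mathbb E_QS\le2e^{A+\ell}\epsilon^2=2e^{A-\ell}$. Lemma 1 and (12) yield

$$\omega(\epsilon)\le2Ke^{A-(1-3\theta)N}+3\sqrt2\,e^{(A-\ell)/2}\le e^{-(1-3\theta-o(1))N}$$

for every fixed $\theta$.

For the lower bound, use Lemma 5(iii) with $j=K-1$ and $r=5\ell$. For large $\ell$ we have $\epsilon_r\le\epsilon$. Moreover, $t_K\Delta_j\ge h/2$ and $R^2/2t_0\le5$. By (11) and Lemma 6,

$$\omega(\epsilon)\ge ch\,e^{-\Phi_h(5\ell)}=e^{-(1+o(1))N}.\qquad∎$$

**Proof of Theorem 2.** (a) Fix $0<\beta<\min\{1/2,t_{K-1}/t_0\}$. Constants $C$ in this part depend on the sampler, $d$ and $\beta$.

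Choose $g$ so small that $t_k'/t_0'>\beta$ for all $k<K$. Apply Lemma 4 with the envelope (8) and $u=\log(1/p_k(E))$. If $u\ge1$, it gives $q_k(E)\le Cu^{d/2}p_k(E)^{t_k'/t_0'}$. It follows that $q_k(E)\le Cp_k(E)^\beta$ for all $E$.

Couple the two samplers maximally at each step until they separate. By Markov's inequality,

$$\mathrm{TV}(q_K,\tilde q_K)\le\sum_{k<K}\mathbb E_{q_k}\min(1,C\|\eta_k\|)\le C\int_0^1(\epsilon^2/y^2)^\beta dy\le C\epsilon^{2\beta}.$$

Conversely, Lemma 5(i) shows that the exponent is at most $1$. In Lemma 5(iii), take $j=K-1$ and let $r\to\infty$. Then $\log\epsilon_r\sim-r/4$ and $\log w_j\sim-rt_{K-1}/2t_0$. Since $\epsilon_r$ takes all small positive values, the exponent is at most $2t_{K-1}/t_0$.

(b) The steps with $t_{j+1}\le2t_K$ satisfy $\sum\Delta_j\ge\gamma_K/2$. So one of them has $t_K\Delta_j\ge1/(2K)$, and it also has $t_j\le4t_K$. Use this $j$ and $r=5\ell$ in Lemma 5(iii). Then $R^2/2t_0\le10$ and $\sum_{i<j}R^2\Delta_i\le5\ell$. The AM–GM inequality gives $w_j\ge e^{-10}(1+5\ell/K)^{-K}$. ∎

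## 4 Conclusion and Future Work

We determined how a score error measured under the forward process affects the discretized sampler. The dependence is linear on fine grids. It becomes weaker than any power when $\log(1/\epsilon)$ greatly exceeds $1/h$, because the sampler then overproduces rare events. On a fixed grid, its eventual Hölder exponent is set by the range of noise levels alone.

Our results do not give the exact exponent when $h\ell$ is of constant order. We also do not claim that the powers of $\ell$ required for the linear bound are optimal. It would be useful to know whether steps chosen adaptively from the posterior variance can remove the instability.

## A Proofs of Intermediate Lemmas

### A.1 Bounding the Perturbation (Lemma 1)

We use a switching argument of the kind in Lee et al. (2022) and Gupta et al. (2024). Let $S_k$ be the partial sum of $S$ through index $k$. Let $\bar Q$ be the chain (2) whose score error at step $k$ is $\eta_k(x_k)\mathbf 1_{G_k}(x_k)\mathbf 1\{S_k\le1\}$. Put $\sigma=\mathbb E_Q\min(S,1)$.

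Since $\delta_k^2/2v_k\le\delta_k$, the chain rule gives $\mathrm{KL}(Q\|\bar Q)\le\sigma$. By Pinsker's inequality, $\mathrm{TV}(Q,\bar Q)\le\sqrt{\sigma/2}$.

The densities of $\bar Q$ and $\tilde Q$ agree on $\mathcal G=\{S\le1,\ x_k\in G_k\text{ for all }k<K\}$. Thus

$$\mathrm{TV}(\bar Q,\tilde Q)\le\bar Q(\mathcal G^c)\le\sum_{k<K}q_k(G_k^c)+\sigma+\sqrt{\sigma/2}.$$

The triangle inequality and $\sigma+\sqrt{2\sigma}\le3\sqrt\sigma$ finish the proof. ∎

### A.2 Changing Measure on Fine Grids (Lemma 2)

Let $Q^\circ$ be the exact-score chain with all $\lambda_k=1$. Let $\Lambda_k$ be the ratio of its $k$th transition density to that of $P$, and put $D_k(x_k)=\mathbb E_P[-\log\Lambda_k\mid x_k]$.

**One step.** Condition on $x_k$. The increment of $\xi$ is $\Delta_kY+\sqrt{\Delta_k}Z$ under $P$, with $Y\sim\pi_{k,x_k}$. Under $Q^\circ$ it is $\Delta_km_k+\sqrt{\Delta_k}Z$. At an increment $z$, Jensen's inequality gives

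$$\Lambda_k^{-1}=\mathbb E_Y\exp\big(\langle Y-m_k,z-\Delta_km_k\rangle-\Delta_k\|Y-m_k\|^2/2\big)\ge e^{-\Delta_kc_k/2}.\tag{13}$$

The chain rule for KL divergence gives $D_k=\Delta_kc_k/2-I(Y;\sqrt{\Delta_k}Y+Z)$. For square-integrable $Y$, the I-MMSE identity of Guo et al. (2005) states that

$$I(Y;\sqrt\Delta Y+Z)=\frac12\int_0^\Delta\mathrm{mmse}(s)\,ds,$$

where $\mathrm{mmse}(s)=\mathbb E\|Y-\mathbb E[Y\mid\sqrt sY+Z]\|^2$ is nonincreasing. Therefore

$$D_k\le\tfrac12\Delta_k\big(c_k-\mathbb E_P[c_{k+1}\mid x_k]\big).\tag{14}$$

One-step bounds of this form are known; see Wainwright (2026).

**Good sets.** Put $u=8\ell+2d+4\log K$ and $G_k=\{\gamma_kc_k\le u\}$. Let $\mathcal B$ be the event that $x_k\notin G_k$ for some $k<K$. Since $c_k(X_k)\le\mathbb E[\|X_k-Y\|^2\mid X_k]$, Jensen's inequality gives $\mathbb E_Pe^{\gamma_kc_k/4}\le2^{d/2}$. Hence $P(\mathcal B)\le\epsilon^2$.

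We have $\Delta_k=(e^h-1)\gamma_k\le2h\gamma_k$. So on $G_k$, (13) and (5) give $\Lambda_k\le e^{hu}\le e^{1/\alpha}$.

The functions $y^{2\alpha}-1-2\alpha(y-1)$ and $y-1-\log y$ vanish at $y=1$ together with their first derivatives. On $(0,e^{1/\alpha}]$, the ratio of their second derivatives is at most $4e^2\alpha^2\le a:=30\alpha^2$. Since $\mathbb E_P[\Lambda_k\mid x_k]=1$, we obtain

$$\mathbb E_P[\Lambda_k^{2\alpha}\mid x_k]\le1+aD_k(x_k)\qquad(x_k\in G_k).\tag{15}$$

**The remaining sum.** Fix $x_k\in G_k$ and write $\bar c_j=\mathbb E_P[c_j\mid x_k]$. For $j>k$ we have $\bar c_j\le c_k$. Estimating $Y$ by $(\xi_j-\xi_k)/(\gamma_j-\gamma_k)$ also shows that $\bar c_j\le d/(\gamma_j-\gamma_k)$. By (14) and summation by parts,

$$2\sum_{j=k}^{K-1}\mathbb E_P[D_j\mid x_k]\le\Delta_kc_k+\sum_{j=k+1}^{K-1}(\Delta_j-\Delta_{j-1})\bar c_j\le2\Delta_kc_k+4dh^2K.$$

For the last inequality, the first term and the terms with $\gamma_j\le2\gamma_k$ telescope to at most $2\Delta_kc_k$. Each other term is at most $2h^2\gamma_j\cdot2d/\gamma_j$.

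Put $\zeta_j=D_j(x_j)\mathbf 1_{G_j}(x_j)$. Conditioning at the first $j\ge k$ with $x_j\in G_j$ shows that, for every history,

$$\mathbb E_P\Big[\sum_{j\ge k}\zeta_j\ \Big|\ x_0,\dots,x_k\Big]\le2h(u+dL)\le\frac1{2a},$$

where the last step uses (5). As in Khasminskii (1959), iterated conditioning bounds $\mathbb E_P\sum_{k_1<\dots<k_n}\zeta_{k_1}\cdots\zeta_{k_n}$ by $(2a)^{-n}$. Hence $\mathbb E_P\prod_k(1+a\zeta_k)\le2$.

**Changing measure.** Let $\bar Q$ take a $Q^\circ$ step when $x_k\in G_k$ and a $P$ step otherwise. By (15), the variable $(d\bar Q/dP)^{2\alpha}/\prod_k(1+a\zeta_k)$ has $P$-mean at most $1$. Cauchy–Schwarz then gives $\mathbb E_P(d\bar Q/dP)^\alpha\le\sqrt2$.

The laws $Q^\circ$ and $\bar Q$ agree outside $\mathcal B$. By Hölder's inequality,

$$Q^\circ(\mathcal E)\le Q^\circ(\mathcal E\cup\mathcal B)=\bar Q(\mathcal E\cup\mathcal B)\le2^{1/(2\alpha)}(P(\mathcal E)+\epsilon^2)^{1-1/\alpha}.$$

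Finally, put $y_k=\lambda_k-1\le2h$. A Gaussian integral, Bernoulli's inequality and (5) give

$$\mathbb E_{Q^\circ}\Big(\frac{dQ}{dQ^\circ}\Big)^\alpha=\prod_k\big[(1+y_k)^{\alpha-1}(1-(\alpha-1)y_k)\big]^{-d/2}\le(1-4\alpha^2h^2)^{-dK/2}\le2.$$

So $Q(\mathcal E)\le2^{1/\alpha}Q^\circ(\mathcal E)^{1-1/\alpha}$. The lemma follows because $(1-1/\alpha)^2\ge1-2/\alpha$ and the claim is trivial when $P(\mathcal E)+\epsilon^2>1$. ∎

### A.3 Bounding the Density (Lemma 3)

Fix a step $k$ and an endpoint $x'$. Write

$$U=U_k(x),\qquad U'=U_{k+1}(x'),\qquad b=\Delta_kc_k(x)/2,\qquad\nu(dx)=\rho_k^d\,\varphi_{v_k}(x'-T_kx)\,dx.\tag{16}$$

Then $q_{k+1}(x')=\rho_k^{-d}\int q_k\,d\nu$. The prefactor in (8) and (9) is proportional to $t_k^{-d}$, so it absorbs the factor $\rho_k^{-d}$. It remains to propagate the exponential factor.

By Lemma 7, $\nu$ has mass at most one. Its last inequality and Jensen's inequality give

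$$\int e^{-\beta(U+b)}d\nu\le e^{-\beta U'}\qquad(0<\beta\le1/\lambda_k).\tag{17}$$

**Proof of (8).** Equality holds at $k=0$. Lemma 7 gives $U\ge\rho_k(U+b)$. Also $t_{k+1}/t_0\le\rho_k\le1/\lambda_k$. Hence (17) gives the inductive step:

$$\int e^{-(t_k/t_0)U}d\nu\le\int e^{-(t_{k+1}/t_0)(U+b)}d\nu\le e^{-(t_{k+1}/t_0)U'}.$$

**Proof of (9).** Put $u_0=64/(h\theta^2)$ and $\psi(u)=\Phi_h(2u+2u_0)$. By Lemma 6 and concavity, $\psi(0)\le C_\theta/h$ and

$$0\le\psi'\le\Phi_h(2u_0)/u_0\le4/\sqrt{hu_0}=\theta/2.$$

Since $\psi$ is a sum of logarithms of increasing affine functions, $-\psi''\le(\psi')^2$.

We prove (9) with $e^{\psi(0)}$ in place of $e^{C_\theta/h}$ and $\psi(U_k)$ in place of $\Phi_h(2U_k)$, which is stronger. It holds at $k=0$ because $(1-\theta)\psi(u)\le\psi(0)+u$.

Let $\kappa=(1-\theta)/\theta$ and $f(y)=\kappa\psi(2y)$. Then $0\le f'\le1-\theta$ and $-f''\le(f')^2/\kappa$. Consequently,

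$$f''+f'-(f')^2\ge f'\Big(1-\frac{f'}{1-\theta}\Big)\ge0.$$

Define $H(w)=e^{-f(-\log w)}$ on $(0,1]$, with $H(0)=0$. It is increasing. It is also concave, since $H''=w^{-2}H\cdot((f')^2-f'-f'')$. Jensen's inequality and (17) with $\beta=1/2$ give

$$\int e^{-\kappa\psi(U+b)}d\nu=\int H(e^{-(U+b)/2})\,d\nu\le H(e^{-U'/2})=e^{-\kappa\psi(U')}.$$

Since $b\le(e^h-1)U$, Lemma 6 gives $\psi(U+b)-\psi(U)\le\log(1+2b)$. By Hölder's inequality and Lemma 7,

$$\begin{aligned}\int e^{-(1-\theta)\psi(U)}d\nu&\le\int(1+2b)^{1-\theta}e^{-(1-\theta)\psi(U+b)}d\nu\\&\le\Big(\int(1+2b)\,d\nu\Big)^{1-\theta}\Big(\int e^{-\kappa\psi(U+b)}d\nu\Big)^\theta\le e^{-(1-\theta)\psi(U')}.\end{aligned}$$

This closes the induction. ∎

### A.4 Removing Tail Conditions (Lemma 4)

The primed grid satisfies Assumption 1 because $(\gamma_{j+1}-g)/(\gamma_j-g)\ge\gamma_{j+1}/\gamma_j$.

Start (3) at $\xi_0=\xi(\gamma_0)$ with fresh noise, and condition on $z=\xi(g)$. Then $Y$ has law

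$$\mu_z(dy)\propto e^{\langle z,y\rangle-g\|y\|^2/2}\mu(dy),$$

and $\xi(\gamma)-z=(\gamma-g)Y+(W_\gamma-W_g)$.

The posterior of $\mu$ at $(\xi,\gamma)$ equals that of $\mu_z$ at $(\xi-z,\gamma-g)$. The increments $\Delta_j$ are the same on both grids. By (3), the sequence $(\xi_j-z)/(\gamma_j-g)$ is therefore the exact-score sampler for $\mu_z$ on the primed grid, with the correct initial law. The same affine map sends the true chain to the true chain for $\mu_z$.

Let $E_z$ be the image of $E$ under this map at level $k$, and mark the objects of the conditioned problem by $z$. Then

$$q_k(E)=\mathbb E_z\,q_k^z(E_z),\qquad p_k(E)=\mathbb E_z\,p_k^z(E_z).$$

Let $M_z=\int e^{g\|y-z/g\|^2/4}\mu_z(dy)\ge1$. Since $Y-z/g=-W_g/g$, we have $\mathbb EM_z=2^{d/2}$. Using $t_k'\le1/g$,

$$U_k^z(x)+\log M_z\ge\min_y\Big(\frac{\|x-y\|^2}{2t_k'}+\frac{g\|y-z/g\|^2}4\Big)\ge\frac{g\|x-z/g\|^2}6.$$

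For $w\ge1$ we have $w+\log M_z\le w(1+\log M_z)$. Together with $y^{d/2}\le\Gamma(d/2+1)e^y$, this gives

$$\operatorname{vol}\{U_k^z\le w\}\le\frac{(6\pi(w+\log M_z)/g)^{d/2}}{\Gamma(d/2+1)}\le eM_z(6\pi w/g)^{d/2}.$$

Hence

$$(2\pi t_k')^{-d/2}\,\mathbb E_z\operatorname{vol}\{U_k^z\le w\}\le e\,(6w\gamma_k/g)^{d/2}.\tag{18}$$

On $\{U_k^z\le u\}$, the hypothesis gives $q_k^z\le Bp_k^z\sup_{s\le u}e^{s-F(s)}$. On the shell $\{e^ju<U_k^z\le e^{j+1}u\}$, it gives $q_k^z\le B(2\pi t_k')^{-d/2}e^{-F(e^ju)}$. Integrate over $E_z$, average over $z$, and apply (18) to each shell. This yields (10). ∎

### A.5 Lower Bounds (Lemma 5)

Define $\tau_0=t_0$ and $\tau_{k+1}=\rho_k^2\tau_k+v_k$. Since $\lambda_k\le2$, induction gives $\tau_k\le2t_k$.

**(i)** Let $\mu$ be the point mass at $0$. Put $V=\sum_k\delta_k\gamma_{k+1}^2\ge\gamma_K-\gamma_0$ and $\eta_k=\epsilon V^{-1/2}\gamma_{k+1}\mathbf e_1$. The loss is $\epsilon^2$. Both outputs are Gaussian with covariance $\tau_KI$. Their means differ by $\epsilon t_K\sqrt V\ge\epsilon\sqrt{t_K(1-t_K/t_0)}$, which proves the claim.

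**(ii)** Write $x^{(1)}$ for the first coordinate. We have

$$q_0(x)=e^{-R^2/2t_0}\cosh(Rx^{(1)}/t_0)\,\varphi_{t_0}(x)\ge w_0\varphi_{\tau_0}(x).$$

The denoiser is $m_k(x)=R\tanh(Rx^{(1)}/t_k)\mathbf e_1$. So $\|T_kx\|\ge\rho_k\|x\|$ and $\det\nabla T_k\le\rho_k^d(1+R^2\Delta_k)$. If $q_k\ge w_k\varphi_{\tau_k}$, the density of $T_k(x_k)$ at $T_kx$ is at least

$$\frac{w_k\varphi_{\tau_k}(x)}{\rho_k^d(1+R^2\Delta_k)}=w_{k+1}\varphi_{\rho_k^2\tau_k}(\rho_kx)\ge w_{k+1}\varphi_{\rho_k^2\tau_k}(T_kx).$$

Convolving with $\varphi_{v_k}$ completes the induction.

**(iii)** Only the first coordinate matters, so we drop the others. Write $t=t_j$. Use exact scores except at step $j$, where the denoiser is replaced by

$$\hat m(x)=R\tanh\big(R(x+3\sqrt t)/t\big)\ge m_j(x).$$

This is the exact denoiser for the same two points with unequal weights.

To bound the loss, use $(1\mp\tanh y)^2\le4e^{\mp y}$. Under $\mathcal N(R,t)$,

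$$\mathbb E(\hat m-m_j)^2\le\mathbb E(R-m_j)^2\le4R^2e^{-r/2}.$$

Under $\mathcal N(-R,t)$,

$$\mathbb E(\hat m-m_j)^2\le\mathbb E(R+\hat m)^2\le4R^2e^{3\sqrt r-r/2}.$$

Since $\eta_j=(\hat m-m_j)/t$ and $\delta_j<t$, the loss is below $\epsilon_r^2$.

Run the exact chain $x_k$ and the perturbed chain $\tilde x_k$ with the same start and noise. The denoisers are increasing, so by (3) the sequence $\gamma_k(\tilde x_k-x_k)$ is nonnegative and nondecreasing. Thus

$$\tilde x_K-x_K\ge t_K\Delta_j(\hat m-m_j)(x_j)\ge0.$$

Also by (3), each output is a convex combination of $x_j$ and points of $[-R,R]$, plus a common centered Gaussian $\zeta$. This $\zeta$ is independent of $x_j$ and has variance at most $2t$.

By (ii) and $r\ge9$, the event $\{-\frac32\sqrt t\le x_j\le0,\ |\zeta|\le R\}$ has probability at least $0.34\cdot0.95\,w_j\ge w_j/4$. On this event, both outputs lie in $[-2R,2R]$ and $(\hat m-m_j)(x_j)\ge R/2$. Let $\chi$ clip to $[-2R,2R]$. Then

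$$4R\cdot\mathrm{TV}(q_K,\tilde q_K)\ge\mathbb E[\chi(\tilde x_K)-\chi(x_K)]\ge t_K\Delta_jRw_j/8.\qquad∎$$

Atoms are not essential. Replace $\mu$ by $\mu*\varphi_s$, keep the bounded errors $\eta_k$, and let $s\to0$. All path densities converge pointwise, so by Scheffé's lemma the loss and the distance converge. The lower bounds on $\omega$ therefore also hold over smooth sub-Gaussian data.

## B Auxiliary Lemmas

**Lemma 6 (The Profile $\Phi_h$).** *Let $0<h\le1$ and $\Psi(z)=\int_0^z\log(1+y)\,dy/y$. Then*

$$\Psi(hu/2)\le h\Phi_h(u)\le\Psi(2hu).$$

*Here $\Psi(z)\le2\sqrt z$ for all $z\ge0$, and $0\le\Psi(z)-\frac12\log^2z\le2$ for $z\ge1$. Moreover,*

$$\Phi_h(u+b)-\Phi_h(u)\le\log(1+b)\qquad\text{whenever }0\le b\le(e^h-1)u.$$

*Proof.* The summand of $\Phi_h$ decreases in $j$. Comparing the sum with the integrals over $[0,\infty)$ and $[-1,\infty)$ gives

$$\Psi((1-e^{-h})u)\le h\Phi_h(u)\le\Psi((e^h-1)u).$$

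Now use $1-e^{-h}\ge h/2$ and $e^h-1\le2h$. The bounds on $\Psi$ follow from $\log(1+y)\le\min(y,\sqrt y)$ and $0\le\log(1+y)-\log y\le1/y$.

For the last claim, put $u_*=b/(e^h-1)\le u$, so that $u_*+b=e^hu_*$. Concavity and a shift of the summation index give

$$\Phi_h(u+b)-\Phi_h(u)\le\Phi_h(e^hu_*)-\Phi_h(u_*)=\log(1+b).\qquad∎$$

**Lemma 7 (One Step of DDPM).** *In the notation (16),*

$$b\le(\rho_k^{-1}-1)U,\qquad\int(1+2b)\,d\nu\le1,\qquad\int e^{-(U+b)/\lambda_k}d\nu\le e^{-U'/\lambda_k}.$$

*Proof.* Write $\pi=\pi_{k,x}$ and $m=m_k(x)$. The definition of $\pi$ gives

$$U=\mathrm{KL}(\pi\|\mu)+\frac{\|x-m\|^2+c_k(x)}{2t_k}.$$

So $c_k\le2t_kU$, which is the first claim.

The map $T_k$ is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\mathbb R^d$. Its Jacobian satisfies

$$\det\nabla T_k=\rho_k^d\det(I+\Delta_k\Sigma_k)\ge\rho_k^d(1+2b).$$

The change of variables $y=T_kx$ gives the second claim.

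For the third, the Gibbs variational inequality with trial measure $\pi$ gives

$$U'\le\mathrm{KL}(\pi\|\mu)+\frac{\|x'-m\|^2+c_k(x)}{2t_{k+1}}=U+b+\frac{\|x'-m\|^2}{2t_{k+1}}-\frac{\|x-m\|^2}{2t_k}.$$

Expanding the squares shows that

$$\frac{\|x'-m\|^2}{2t_{k+1}}-\frac{\|x-m\|^2}{2t_k}=\frac{\|x'-T_kx\|^2}{2\rho_k\delta_k}-\frac{\|x-x'\|^2}{2\delta_k}.$$

Divide the resulting inequality by $\lambda_k$ and exponentiate:

$$\rho_k^d\,\varphi_{v_k}(x'-T_kx)\,e^{-(U+b)/\lambda_k}\le\rho_k^{d/2}\,e^{-U'/\lambda_k}\,\varphi_{\lambda_k\delta_k}(x-x').$$

Integrating over $x$ proves the third claim. ∎
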